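\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Tight List-Recovery Exponents for Reed--Solomon Codes\\ over Large Fields via an Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the exponent of the output list size for list-recovery of Reed--Solomon (RS) codes over very large fields, when the input list size $\ell$ may be as large as doubly exponential in the code length $n$. Fix a rate $R>0$, a gap to capacity $\eps>0$, and $\lambda>0$, and let $\ell=2^{2^{\lambda n}}$. We show that an RS code with random evaluation points is list-recoverable from radius $1-R-\eps$ with output list size $L=\ell^{\theta+o(1)}$, where
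\[
\theta=\frac{1+R/\eps}{\varphi(\lambda/\eps)}
\]
and $\varphi$ is the piecewise linear function through the points $(\log_2 w,1/w)$, $w=1,2,\dots$. This requires a field of size exponential in $nL\log L$. Conversely, no RS code over a field of size at least $\ell^{2\theta}$ has a smaller exponent. In particular, over such large fields the optimal exponent is $1+R/\eps$ for all growing $\ell\le 2^{2^{o(n)}}$. Earlier results near capacity for random RS codes treat $\ell$ as a constant.

The upper bound follows from an entropy inequality for polynomials evaluated at independent indeterminates. Its proof is elementary and does not use the GM-MDS theorem.
\end{abstract}

\section{Introduction}

Let $1\le k\le n\le q$, and let $\alpha_1,\dots,\alpha_n$ be distinct elements of the finite field $\F_q$. The \emph{$[n,k]$ Reed--Solomon (RS) code} with these evaluation points consists of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$, where $f\in\F_q[x]$ has degree less than $k$. Its \emph{rate} is $k/n$. By a \emph{random} RS code we mean one whose evaluation points are chosen independently and uniformly.

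\paragraph{List-Recoverability of RS Codes.}
A code of length $n$ over $\F_q$ is \emph{$(\rho,\ell,L)$-list-recoverable} if, for all sets $S_1,\dots,S_n\subseteq\F_q$ of size $\ell$, at most $L$ codewords $c$ satisfy $c_i\in S_i$ for at least $(1-\rho)n$ indices $i$. We study this property combinatorially, without regard to algorithms. Over large alphabets, the capacity at rate $R$ is the radius $\rho=1-R$.

Guo, Li, Shangguan, Tamo, and Wootters \cite{GLSTW24} used intersection matrices and tree packings to show that random RS codes of rate $\Omega\big(\frac{\eps}{\sqrt{\ell}(\log(1/\eps)+1)}\big)$, over exponentially large fields, are $(1-\eps,\ell,O(\ell/\eps))$-list-recoverable. The detailed form of their theorem \cite[Theorem 5.1]{GLSTW24} is not asymptotic, so $\ell$ may grow with $n$. However, the rate then tends to zero, and the statement is empty once $\ell$ is much larger than $n^2$.

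Later work reached capacity. Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ26} proved that random RS codes of rate $R$ are list-recoverable from radius $1-R-\eps$ with $L=(\ell/(R+\eps))^{O(1+R/\eps)}$. Here $\ell$ is a constant. One of the reductions in the proof loses about $L^2/n$ in the rate \cite[Theorem 2.5]{BCDZ26}, so the lists have to be much shorter than the code.

\paragraph{Motivating question.}
We keep the rate constant and allow the field to be as large as necessary, as in \cite{GLSTW24}. How long can the input lists be before an RS code of length $n$ loses its list-recoverability, and how does the output list size grow after that point? Lists longer than the code are the usual setting when codes serve as expanders or condensers \cite{GUV09}. We answer both parts of the question, up to a $o(1)$ term in the exponent of $\ell$.

\subsection{Contributions}

Throughout, $\log$ is the base-$2$ logarithm. Let $\varphi:[0,\infty)\to(0,1]$ be the function that satisfies $\varphi(\log w)=1/w$ for every positive integer $w$ and is linear between consecutive such points. For $R,\eps>0$ with $R+\eps\le1$, and for $\lambda\ge0$, define
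\begin{equation}\label{eq:theta}
\theta=\theta(R,\eps,\lambda):=\frac{1+R/\eps}{\varphi(\lambda/\eps)}.
\end{equation}

\paragraph{List-recovery with long input lists.}
Our main theorem is the following. A finite-length bound is given in Theorem~\ref{thm:finite}.

\begin{theorem}[Upper bound for random RS codes]\label{thm:upper}
Fix $R,\eps,\lambda$ as above and $\delta>0$. There are $n_0$ and $\ell_0$ such that the following holds for all $n\ge n_0$ and $\ell_0\le\ell\le 2^{2^{\lambda n}}$. Let $L=\lfloor\ell^{\theta+\delta}\rfloor$, and let $q\ge (L+1)^{3n(L+1)}$ be a prime power. Then, with probability at least $1-2^{-n}$, a random $[n,\lfloor Rn\rfloor]$ RS code over $\F_q$ has distinct evaluation points and is $(1-R-\eps,\ell,L)$-list-recoverable.
\end{theorem}

\paragraph{A matching lower bound.}
No choice of evaluation points gives a better exponent.

\begin{theorem}[Lower bound for all RS codes]\label{thm:lower}
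Fix $R,\eps,\lambda$ as above and $\delta>0$. There are $n_0$ and $\ell_0$ such that the following holds for all $n\ge n_0$ and $\ell\ge\max\{\ell_0,2^{2^{\lambda n}}\}$. If $q\ge\ell^{2\theta}$, then no $[n,\lfloor Rn\rfloor]$ RS code over $\F_q$ is $(1-R-\eps,\ell,\ell^{\theta-\delta})$-list-recoverable.
\end{theorem}

Since $\theta$ is continuous in $\lambda$, the two theorems give the following picture over sufficiently large fields.
\begin{itemize}
\item If $\ell\to\infty$ and $\log\log\ell=o(n)$, the optimal output list size is $\ell^{1+R/\eps+o(1)}$. This range includes $\ell=n^{10}$ and $\ell=2^n$.
\item For $\log\log\ell=\lambda n$ with $0<\lambda\le\eps$, the exponent is $(R+\eps)/(\eps-\lambda/2)$.
\item The formula changes at each point $\lambda=\eps\log w$, where the exponent is $w(1+R/\eps)$. The exponent tends to infinity with $\lambda$.
\end{itemize}

\paragraph{An inequality for generic evaluation points.}
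Theorem~\ref{thm:upper} rests on a statement that makes no reference to finite fields. For a set $T$ of polynomials in $x$, write $T(z)=\{f(z):f\in T\}$.

\begin{theorem}\label{thm:sets}
Let $n\ge2$, $1\le k\le n$, and $r=n-k+1$. Let $\F$ be a field and let $z_1,\dots,z_n$ be indeterminates. Every set $T\subseteq\F[z_1,\dots,z_n][x]$ of $t\ge2$ polynomials of degree less than $k$ in $x$ satisfies
\[
\sum_{i=1}^n\log|T(z_i)|\ \ge\ \Big(r\,\varphi\Big(\frac{\log\log t}{r}\Big)-100\log^2n\Big)\log t .
\]
\end{theorem}

There is no restriction on $t$ or on the degrees in the $z_i$. We prove a stronger version for entropies in Theorem~\ref{thm:entropy}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{List-recovery of random RS codes. The row \cite{HS26} concerns random linear codes. The parameters $R$, $\eps$, and $\lambda>0$ are constants, and $\ell\to\infty$ in the last two rows.}\label{tab:prior}
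\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & Rate & Radius & Input size $\ell$ & Output size $L$ & Field size\\
\hline\hline
\cite{GLSTW24} & $\Omega(1/\sqrt\ell)$ & $1-\eps$ & $O(n^2)$ & $O(\ell)$ & $2^{O(L+n\log L)}$\\
\hline
\cite{HS26} & $O(1/n)$ & $1-\eps$ & $\le 2^{cn/\log n}$ & $O(\ell)$ & large prime\\
\hline
\cite{BCDZ26} & $R$ & $1-R-\eps$ & constant & $(\frac{\ell}{R+\eps})^{O(1+R/\eps)}$ & $O_\ell(n)$\\
\hline
This work & $R$ & $1-R-\eps$ & $\le2^{2^{o(n)}}$ & $\ell^{1+R/\eps+o(1)}$ & $2^{O(nL\log L)}$\\
\hline
This work & $R$ & $1-R-\eps$ & $2^{2^{\lambda n}}$ & $\ell^{\theta+o(1)}$ & $2^{O(nL\log L)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab:prior} lists the closest earlier results.

\paragraph{List-decoding and list-recovery of RS codes.}
For $\ell=1$, random RS codes attain the generalized Singleton bound of Shangguan and Tamo \cite{ST20} over large fields \cite{BGM23}, and approach it over fields of linear size \cite{GZ23,AGL24}. For larger $\ell$, the first result beyond the Johnson bound is due to Lund and Potukuchi \cite{LP20}, and it was followed by \cite{GLSTW24}. The bound of \cite{BCDZ26} is proved for subspace design codes by a discrete Brascamp--Lieb inequality. It is then transferred to random linear codes, and from there to random RS codes by the equivalence of Levi, Mosheiff, and Shagrithaya \cite{LMS25}. Alrabiah, Goyal, and Guruswami have constructed explicit RS codes that are subspace designs over a subfield (see the account in \cite{YZ26}).

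We take from \cite{BCDZ26} the idea of bounding a list through the entropies of the coordinates of a random member. Our entropy inequality is proved differently, and it applies to lists of every size. For constant $\ell$, the result of \cite{BCDZ26} has a far better field size than ours.

\paragraph{Long input lists.}
Hair and Sahai \cite{HS26}, building on the work of Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y, and \v{S}kovro\v{n} on discrete tomography \cite{MPS08}, studied random linear codes of fixed dimension. They obtained output lists of size $O(\ell)$ for $\ell\le2^{cn/\log n}$. Their question is when $L$ can be linear in $\ell$ at vanishing rate, whereas ours is the exponent of $\ell$ at constant rate.

\paragraph{Lower bounds.}
Linear codes need $L\ge\ell^{\Omega(R/\eps)}$ near capacity \cite{CZ25,LMS25,LS25}. These constructions add up codewords that vanish on different blocks of coordinates, and the case $\lambda=0$ of Theorem~\ref{thm:lower} is essentially the same argument. For $\lambda>0$ we combine it with progressions generated by monomials in the evaluation points. Progressions of this kind were used by Konyagin and {\L}aba \cite{KL06} for sums of transcendental dilates. Sums of progressions also appear in the lower bounds of \cite{LP20,HS26}.

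\subsection{Technical Overview}

\paragraph{Where the function $\varphi$ comes from.}
A list of polynomials can take few values at $z_i$ in two ways. First, all its members may be divisible by $x-z_i$, which uses up one unit of degree. Second, the coefficients may themselves involve $z_i$. Consider the $\F_2$-span of the monomials $z_i^jx^h$ with $j<w$ and $h<D$. It has dimension $wD$, while its image under $x\mapsto z_i$ has dimension $w+D-1$. For large $D$, only about a $1/w$ fraction of the entropy survives. The same $D$ powers of $x$ can be used for all $i$ at once, but each $i$ multiplies the dimension by $w$ and so adds $\log w$ to $\log\log t$.

Thus about $k$ coordinates can be removed by common roots, and the other $r$ coordinates share a budget of $\log\log t$. Theorem~\ref{thm:sets} says that, up to its error term, no list does better than a mixture of these two constructions.

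\paragraph{Eliminating one variable.}
Let $g$ be a random member of the list, and expand it as $g=\sum_jg_jz_n^j$. The chain rule divides the entropy of $g$ among the levels $j$. We show that $g(z_n)$ keeps at least the share of the largest level, apart from information that moves to a lower power of $x$ when we pass from $g$ to the $g_j$. The other coordinates are handled by induction on the conditional laws of the $g_j$. Information can move to a lower power of $x$ at most $k-1$ times, and the total amount of splitting is about $\log\log t$.

\paragraph{Choosing the level.}
For a subspace, the largest level is the same for all outcomes. For a general list it depends on the outcome. Averaging over outcomes first would give $\log t$ in place of $\log\log t$. We therefore work with individual outcomes and select the level by a randomized stopping rule. The main technical point is that the cost of this selection telescopes, so that over all $n$ variables it is only $O(\log^2n)$ times the entropy.

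\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:step} treats one variable, and Section~\ref{sec:entropy} derives Theorem~\ref{thm:sets}. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:lower} can be read on its own.

\section{Preliminaries}\label{sec:prelim}

All random variables have finite support. We write $P(Z)$ for the probability of the value taken by $Z$, and similarly $P(Z\mid Z')$. The \emph{surprisal} of $Z$ is $s(Z)=-\ln P(Z)$, and its entropy is $H(Z)=\E\,s(Z)$. If $F(Z)$ is any quantity that depends only on the law of $Z$, then $F(Z\mid Z')$ denotes the average of $F$ over the conditional laws of $Z$ given $Z'$. We use the convention $0\cdot\infty=0$ and write $y^+=\max\{y,0\}$. For $y\ge0$ we put
\[
\widehat y:=1-e^{-y},\qquad\text{so that}\qquad \frac{y}{1+y}\le\widehat y\le y .
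\]

\subsection{Entropy and the Largest Atom}

The points $(\log w,1/w)$ lie on the graph of $2^{-y}$, so $\varphi$ is convex and decreasing. We call $(A,\sigma)$ a \emph{supporting pair} if $A-\sigma y$ agrees with $\varphi(y)$ on one of its linear pieces. In that case $0<A\le1$, $0<\sigma\le1/2$, and $A-\sigma y\le\varphi(y)$ for all $y\ge0$.

For a nonnegative vector $y=(y_j)$, let $|y|=\sum_jy_j$ and $G(y)=\sum_jy_j\log(|y|/y_j)$. The function $G$ is nondecreasing in each coordinate, since its partial derivatives are $\log(|y|/y_j)$. The next lemma is a classical bound; see \cite{FM94}.

\begin{lemma}\label{lem:atom}
For every supporting pair and every nonnegative vector $y$, we have $\max_jy_j\ge A|y|-\sigma G(y)$.
\end{lemma}

\begin{proof}
We may assume that $|y|=1$ and that $y$ is sorted in decreasing order. Then $y$ is a convex combination, with weights $\nu_w$, of the uniform distributions on the first $w$ coordinates. Concavity of entropy gives $G(y)\ge\sum_w\nu_w\log w$. Hence $\max_jy_j=\sum_w\nu_w/w\ge\sum_w\nu_w(A-\sigma\log w)\ge A-\sigma G(y)$.
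\end{proof}

\subsection{Three Potentials}

Fix integers $n\ge2$ and $k\ge1$. Let $u(Z)=\E[1-P(Z)]$ be the probability that two independent copies of $Z$ differ. Note that $u(Z)\le H(Z)$. For a polynomial $g$ in $x$, let $g^{>h}$ be the tuple of its coefficients of $x^{h'}$ with $h'>h$.

\begin{definition}
Let $\eta(y)=y\ln\big(e^2(n+1)/y\big)$. For a random variable $Z$, and for a random polynomial $g$ of degree less than $k$ in $x$, define
\[
\Phi(Z)=\E\Big[s(Z)\log\frac1{s(Z)}\Big],\qquad \Psi(Z)=\eta(u(Z)),\qquad \Delta(g)=\sum_{h=0}^{k-1}H(g^{>h}).
\]
\end{definition}

The potential $\Phi$ will pay for splitting, $\Psi$ for choosing a level, and $\Delta$ for moving to lower powers of $x$.

\begin{lemma}\label{lem:bounds}
We have $\Phi(Z)\le3H(Z)$, $\ 0\le\Psi(Z)\le(4+\ln(n+1))H(Z)$, and $\ 0\le\Delta(g)\le(k-1)H(g)$.
\end{lemma}

\begin{proof}
If $Z$ has an atom of probability $p$, then every other atom has probability at most $1-p$. Therefore
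\begin{equation}\label{eq:heavy}
H(Z)\ge(1-p)\ln\frac1{1-p}.
\end{equation}
Only atoms with $p>1/e$ contribute positively to $\Phi$, and there are at most two of them. For such an atom, $s=\ln(1/p)$ satisfies $ps\le1-p\le s$. By \eqref{eq:heavy}, its contribution is at most $H(Z)/\ln2$. This proves the first bound.

Now let $p$ be the largest probability of an atom, and let $u=u(Z)$. Then $1-p\le u\le2(1-p)$, so $u\ln(1/u)\le2H(Z)$ by \eqref{eq:heavy}. Together with $u\le\min\{1,H(Z)\}$, this proves the second bound. The third holds because $g^{>k-1}$ is constant.
\end{proof}

\section{Eliminating One Variable: An Intermediate Result}\label{sec:step}

Let $\cR$ be a commutative ring, and let $g\in\cR[z,x]$ be a random polynomial of degree less than $k$ in $x$. For some $d\ge1$, write
\[
g=\sum_{j=0}^dg_j(x)z^j=\sum_{j=0}^d\sum_{h=0}^{k-1}c_{j,h}z^jx^h .
\]
We use $g_{>j}$, $g_{\ge j}$, $g_{<j}$, and $g_{\le j}$ for the corresponding tuples of the $g_{j'}$. Let $Y\in\cR[z]$ be obtained from $g$ by substituting $x=z$. Fix a supporting pair $(A,\sigma)$, and put
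\[
K=4\ln n+6,\qquad \Lambda=\sigma\Phi+K\Psi-A\Delta .
\]
This section is devoted to the following inequality.

\begin{theorem}\label{thm:step}
With the notation above,
\[
H(Y)\ \ge\ \Big(A-\frac{K+1}{n}\Big)H(g)+\Lambda(g)-\sum_{j=0}^d\Lambda(g_j\mid g_{>j}).
\]
\end{theorem}

\subsection{Corner Surprisals}

For each level $j$, define the nonnegative random variables
\[
s_j=-\ln P(g_j\mid g_{>j}),\qquad \kappa_j=-\sum_{h=0}^{k-1}\ln P(c_{j,h}\mid g_{>j},\,g^{>h}).
\]
Here $g^{>h}$ contains the coefficients $c_{j',h'}$ with $h'>h$ at \emph{all} levels $j'$. We have $\sum_js_j=s(g)$. We call $\kappa_j$ the \emph{corner surprisal} of level $j$.

\begin{lemma}\label{lem:corner}
The corner surprisals have the following properties.
\begin{enumerate}[\rm(i)]
\item $\E\sum_j\kappa_j\ge H(g)-\Delta(g)+\sum_j\Delta(g_j\mid g_{>j})$.
\item $\E[e^{\kappa_j}\mathbf 1_{Y=y}\mid g_{>j}]\le1$ for every $j$ and every $y\in\cR[z]$.
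\item $\E[e^{\kappa_j}\mid g_{\ge j}]\le e^{s_j}$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $I$ denote mutual information. By the chain rule,
\[
\E[s_j-\kappa_j]=\sum_hI(c_{j,h}\,;g^{>h}\mid g_{>j},g_j^{>h})\le\sum_hI(g_j\,;g^{>h}\mid g_{>j},g_j^{>h}).
\]
The tuple $g_j^{>h}$ is a function of $g_j$ and also a function of $g^{>h}$. So the $h$-th term on the right equals $I(g_j\,;g^{>h}\mid g_{>j})-H(g_j^{>h}\mid g_{>j})$. Now sum over $j$ and use $\sum_jI(g_j\,;g^{>h}\mid g_{>j})=H(g^{>h})$.

(ii) and (iii). Fix $j$ and a value of $g_{>j}$. Reveal the other coefficients for $h=k-1,\dots,0$, each time revealing first $c_{j,h}$ and then the tuple $c_{<j,h}=(c_{j',h})_{j'<j}$. This gives
\begin{equation}\label{eq:causal}
P(g\mid g_{>j})\,e^{\kappa_j}=\prod_hP(c_{<j,h}\mid g_{>j},\,g^{>h},\,c_{j,h}).
\end{equation}
(The right side is a causally conditioned probability in the sense of \cite{Kra98}.) Let $S$ be a set of values of $g$, with the given $g_{>j}$, on which $c_{j,h}$ is determined by $g^{>h}$ for every $h$. Consider the process that, for $h=k-1,\dots,0$, gives $c_{j,h}$ this forced value and then draws $c_{<j,h}$ from the conditional law in \eqref{eq:causal}. It halts without output if either step is undefined. Each member of $S$ is output with probability \eqref{eq:causal}, so the sum of \eqref{eq:causal} over $S$ is at most $1$.

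The coefficient of $z^{j+h}$ in $Y$ is the sum of $c_{j,h}$ and of coefficients $c_{j',h'}$ with $j'>j$ or $h'>h$. Hence we may take $S=\{Y=y\}$, which gives (ii). We may also take for $S$ the event that $g_j$ has a given value, which gives (iii).
\end{proof}

\subsection{Choosing a Level}

We first treat the choice between two levels.

\begin{lemma}\label{lem:two}
Let $U,V$ be random variables, and put $u=u(U)$ and $v=u(V\mid U)$. There is $p\in[0,1)$ such that
\[
u\ln\frac1p+v\ln\frac1{1-p}\ \le\ \Psi(U)+\Psi(V\mid U)-\Psi(U,V)+\frac un .
\]
\end{lemma}

\begin{proof}
If $u=0$, take $p=0$, and both sides vanish. Assume that $u>0$. Let $v_U$ be the value of $u(\cdot)$ for the conditional law of $V$ given $U$. Split $v=v_0+v_1$, where
\[
v_0=\E[P(U)\,v_U],\qquad v_1=\E[(1-P(U))\,v_U].
\]
Two independent copies of $(U,V)$ agree in $U$ and differ in $V$ with probability $v_0$. Thus $u(U,V)=u+v_0$.

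Take $p=u/(u+v_0+u/n)$. Then
\[
\ln\frac1p\le\ln\frac{u+v_0}u+\frac1n,\qquad \frac1{1-p}\le\min\Big\{\frac{u+v_0}{v_0},\,n+1\Big\}.
\]
So the left side of the lemma is at most
\[
\frac un+\eta(u)+\eta(v_0)-\eta(u+v_0)+v_1\ln(n+1).
\]
It remains to prove that $\eta(v_0)+v_1\ln(n+1)\le\E\,\eta(v_U)$. For every value of $U$ we have $v_0\ge P(U)^2v_U$. Therefore
\[
\eta(v_0)\le\E[P(U)\,\eta(v_U)]+2\,\E\Big[v_U\,P(U)\ln\frac1{P(U)}\Big]\le\E[P(U)\,\eta(v_U)]+2v_1 .
\]
Since $v_U\le1$, we also have $(2+\ln(n+1))v_1\le\E[(1-P(U))\,\eta(v_U)]$. The two inequalities together give the claim.
\end{proof}

\begin{lemma}\label{lem:level}
There is a nonnegative random variable $\xi$ such that
\begin{enumerate}[\rm(i)]
\item $H(Y)\ge\E\max_j\kappa_j-\E\xi$;
\item $\sum_j\widehat\kappa_j-\max_j\widehat\kappa_j\le\xi$;
\item $\E\xi\le2\big(\sum_j\Psi(g_j\mid g_{>j})-\Psi(g)+H(g)/n\big)$.
\end{enumerate}
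\end{lemma}

\begin{proof}
For $1\le j\le d$ and each value of $g_{>j}$, apply Lemma~\ref{lem:two} to the conditional law of $(U,V)=(g_j,g_{<j})$. This defines $p_j$ as a function of $g_{>j}$. Let $M_j=\max\{\kappa_0,\dots,\kappa_j\}$, and set
\[
\xi_j=\widehat\kappa_j\ln\frac1{p_j}+\widehat M_{j-1}\ln\frac1{1-p_j},\qquad \xi=\sum_{j=1}^d\xi_j .
\]

\emph{Proof of (iii).} The function $1-1/y$ is concave and increasing, so Lemma~\ref{lem:corner}(iii) gives
\begin{equation}\label{eq:hat}
\E[\widehat\kappa_j\mid g_{\ge j}]\le\widehat s_j .
\end{equation}
Fix $j\ge1$, and let $b=s_0+\dots+s_{j-1}$ be the surprisal of $g_{<j}$ given $g_{\ge j}$. The variable $\widehat M_{j-1}$ is at most $1$ and at most $\sum_{i<j}\widehat\kappa_i$. Averaging these bounds with weights $\widehat b$ and $e^{-b}$, we get
\[
\widehat M_{j-1}\le\widehat b+e^{-b}\sum_{i<j}\widehat\kappa_i\le\widehat b+\sum_{i<j}e^{-(s_{i+1}+\dots+s_{j-1})}\,\widehat\kappa_i .
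\]
The factor in front of $\widehat\kappa_i$ is a function of $g_{>i}$. By \eqref{eq:hat}, replacing $\widehat\kappa_i$ with $\widehat s_i$ does not decrease the expectation given $g_{>j}$. After this replacement the sum telescopes to $\widehat b$. Hence
\[
\E[\widehat\kappa_j\mid g_{>j}]\le u\qquad\text{and}\qquad \E[\widehat M_{j-1}\mid g_{>j}]\le2v,
\]
where $u$ and $v$ are the numbers in our application of Lemma~\ref{lem:two}. That lemma now gives
\[
\E\xi_j\le2\Big(\Psi(g_j\mid g_{>j})+\Psi(g_{<j}\mid g_{\ge j})-\Psi(g_{\le j}\mid g_{>j})+\frac{H(g_j\mid g_{>j})}n\Big).
\]
Summing over $j$ proves (iii). In particular, $\xi$ is finite.

\emph{Proof of (ii).} The left side equals $\sum_{j\ge1}\min\{\widehat\kappa_j,\widehat M_{j-1}\}$. Its $j$-th term is at most $(1-p_j)\widehat\kappa_j+p_j\widehat M_{j-1}$, which is at most $\xi_j$.

\emph{Proof of (i).} Define $W_0=e^{\kappa_0}$ and $W_j=p_je^{\kappa_j}+(1-p_j)W_{j-1}$. For $y,y'\ge0$, the weighted AM--GM inequality gives
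\[
pe^y+(1-p)e^{y'}\ge pe^y+1-p=e^y\big(\widehat y\,p+1-\widehat y\big)\ge e^yp^{\widehat y}.
\]
By symmetry, the left side is also at least $e^{y'}(1-p)^{\widehat{y'}}$. Hence $p_je^{\kappa_j}+(1-p_j)e^{M_{j-1}}\ge e^{M_j-\xi_j}$. By induction on $j$, it follows that $\ln W_d\ge M_d-\xi$.

On the other hand, $W_d=\sum_j\omega_je^{\kappa_j}$, where $\omega_j\ge0$ is a function of $g_{>j}$ and $\sum_j\omega_j=1$. Lemma~\ref{lem:corner}(ii) gives $\E[W_d\mathbf 1_{Y=y}]\le1$ for every $y$. In other words, $\E[W_d\mid Y]\le1/P(Y)$. By Jensen's inequality, $\E\ln W_d\le H(Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

We would like to apply Lemma~\ref{lem:atom} to $\kappa=(\kappa_j)$ and then compare with $s=(s_j)$. However, $\kappa_j$ may exceed $s_j$ on some outcomes, so we first remove the excess.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Put $\kappa_j'=\min\{\kappa_j,s_j\}$, $\gamma_j=\kappa_j-\kappa'_j$, and $\tau=\ln n$. For a nonnegative vector $y$, let $F(y)=A|y|-\max_jy_j$. We claim that, on every outcome,
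\begin{equation}\label{eq:pointwise}
F(\kappa)\le\sigma G(s)+2(\tau+1)\xi+\sum_j(\gamma_j-\tau)^+ .
\end{equation}
Let $\kappa_{j_1}\ge\kappa_{j_2}$ be the two largest coordinates of $\kappa$. First lower coordinate $j_1$ to $\max\{\kappa'_{j_1},\kappa_{j_2}\}$. It remains a largest coordinate and $A\le1$, so $F$ does not decrease. Next lower every coordinate $j$ to $\kappa'_j$. This decreases $F$ by at most the total amount removed in this second step. By Lemma~\ref{lem:atom} and the monotonicity of $G$, we have $F(\kappa')\le\sigma G(s)$. Thus
\begin{align*}
F(\kappa)&\le\sigma G(s)+\sum_{j\ne j_1}\gamma_j+\min\{\gamma_{j_1},\kappa_{j_2}\}\\
&\le\sigma G(s)+2\sum_{j\ne j_1}\min\{\kappa_j,\tau\}+\sum_j(\gamma_j-\tau)^+ .
\end{align*}
Since $\min\{y,\tau\}\le(\tau+1)\widehat y$, Lemma~\ref{lem:level}(ii) gives \eqref{eq:pointwise}.

We now take expectations. For $y,c\ge0$ we have $(y-c)^+\le e^{-c}(e^y-1)$. With $y=\kappa_j$ and $c=s_j+\tau$, Lemma~\ref{lem:corner}(iii) yields
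\[
\E[(\gamma_j-\tau)^+\mid g_{\ge j}]\le e^{-\tau}\,\widehat s_j\le s_j/n .
\]
So the last sum in \eqref{eq:pointwise} has expectation at most $H(g)/n$. By Lemma~\ref{lem:level}(i) and \eqref{eq:pointwise},
\[
H(Y)\ge A\,\E|\kappa|-\sigma\,\E G(s)-(2\tau+3)\,\E\xi-H(g)/n .
\]
The definition of $\Phi$ gives $\E G(s)=\sum_j\Phi(g_j\mid g_{>j})-\Phi(g)$. Bound $\E|\kappa|$ by Lemma~\ref{lem:corner}(i) and $\E\xi$ by Lemma~\ref{lem:level}(iii). Since $K=2(2\tau+3)$, the result is the stated inequality.
\end{proof}

\section{The Entropy Inequality}\label{sec:entropy}

Theorem~\ref{thm:sets} follows from the next theorem by taking $X$ uniform on $T$.

\begin{theorem}\label{thm:entropy}
Let $n,t\ge2$, $1\le k\le n$, and $r=n-k+1$, and let $\cR$ be a commutative ring. Let $X\in\cR[z_1,\dots,z_n][x]$ be a random polynomial of degree less than $k$ in $x$, each of whose values has probability at least $1/t$. Then
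\[
\sum_{i=1}^nH(X(z_i))\ \ge\ \Big(r\,\varphi\Big(\frac{\log\log t}r\Big)-100\log^2n\Big)H(X).
\]
\end{theorem}

\begin{proof}
Choose a supporting pair with $Ar-\sigma\log\log t=r\varphi\big(\frac{\log\log t}{r}\big)$, and let $A'=A-(K+1)/n$. We prove by induction on $m\ge0$ that every random $g\in\cR[z_1,\dots,z_m][x]$ of degree less than $k$ in $x$ satisfies
\begin{equation}\label{eq:induct}
\sum_{i=1}^mH(g(z_i))\ge(mA'-K^2)H(g)+\Lambda(g).
\end{equation}
Here $n$ stays fixed, and the law of $g$ is arbitrary. For $m=0$, Lemma~\ref{lem:bounds} gives
\[
\Lambda(g)\le\big(\tfrac32+K(4+\ln(n+1))\big)H(g)\le K^2H(g).
\]

For $m\ge1$, expand $g=\sum_jg_jz_m^j$. If $i<m$, then $g_j(z_i)$ is the coefficient of $z_m^j$ in $g(z_i)$. Since conditioning does not increase entropy,
\[
H(g(z_i))\ge\sum_jH(g_j(z_i)\mid g_{>j}).
\]
Apply the induction hypothesis to each conditional law of $g_j$ given $g_{>j}$, and add up. By the chain rule,
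\[
\sum_{i<m}H(g(z_i))\ge\big((m-1)A'-K^2\big)H(g)+\sum_j\Lambda(g_j\mid g_{>j}).
\]
Adding Theorem~\ref{thm:step}, applied over the ring $\cR[z_1,\dots,z_{m-1}]$, proves \eqref{eq:induct}.

Finally, take $m=n$ and $g=X$. Since $s(X)\le\ln t\le\log t$, we have $\Phi(X)\ge-H(X)\log\log t$. Lemma~\ref{lem:bounds} then gives $\Lambda(X)\ge-\big(\sigma\log\log t+A(k-1)\big)H(X)$. Therefore
\[
\sum_{i=1}^nH(X(z_i))\ge\big(Ar-\sigma\log\log t-K^2-K-1\big)H(X).
\]
It remains to note that $K^2+K+1\le(4\ln n+7)^2\le100\log^2n$.
\end{proof}

\section{List-Recovery of RS Codes: Proof of the Main Theorem}\label{sec:upper}

\subsection{From Indeterminates to Finite Fields}

As in \cite{ST20,GLSTW24}, we pass to finite fields by the Schwartz--Zippel lemma and a union bound over intersection matrices. Our matrices need not have full rank. We only need their ranks to be unchanged by the substitution.

\begin{lemma}\label{lem:lift}
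Let $n,t\ge2$, $1\le k\le n$, and $q\ge t^{3nt}$. With probability at least $1-t^{-nt}$, a uniform $\alpha\in\F_q^n$ has distinct coordinates and the following property. For all distinct $f_1,\dots,f_t\in\F_q[x]$ of degree less than $k$, there are distinct $\tilde f_1,\dots,\tilde f_t\in\F_q[z_1,\dots,z_n][x]$, of degree less than $k$ in $x$, such that
\[
f_j(\alpha_i)=f_{j'}(\alpha_i)\quad\Longrightarrow\quad\tilde f_j(z_i)=\tilde f_{j'}(z_i).
\]
\end{lemma}

\begin{proof}
Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be a tuple of partitions of $\{1,\dots,t\}$. There are at most $t^{nt}$ such tuples. Let $M_\Pi(z)$ be the matrix of the equations $\tilde f_j(z_i)=\tilde f_{j'}(z_i)$, where $j$ and $j'$ lie in the same part of $\Pi_i$. Its $tk$ columns correspond to the coefficients of the $\tilde f_j$. Choose a nonzero minor of $M_\Pi(z)$ of largest order, taking $1$ if the matrix is zero. This minor has degree at most $tk^2$. The probability that some chosen minor vanishes at $\alpha$, or that two coordinates of $\alpha$ coincide, is at most
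\[
\frac{t^{nt}\,tk^2+n^2}q\le\frac{t^{2nt}}q\le t^{-nt}.
\]

Suppose that neither happens. Given $f_1,\dots,f_t$, let $\Pi_i$ partition the indices by the value at $\alpha_i$. The vector $v$ of coefficients of the $f_j$ lies in the kernel of $M_\Pi(\alpha)$. Keep the entries of $v$ outside the columns of the chosen minor, and solve the rows of that minor for the other entries by Cramer's rule over $\F_q(z_1,\dots,z_n)$. These rows span the row space of $M_\Pi(z)$, so we obtain a kernel vector $v(z)$. It is defined at $\alpha$, and $v(\alpha)=v$ because the solution at $\alpha$ is unique. Hence the $t$ polynomials described by $v(z)$ are distinct. Multiplying them by the minor clears the denominators.
\end{proof}

If $j$ is a random index, then $\tilde f_j(z_i)$ is a function of $f_j(\alpha_i)$. So the lower bounds of Theorem~\ref{thm:entropy} also hold for the entropies of the values $f_j(\alpha_i)$.

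\subsection{A Finite-Length Bound}

The first linear piece of $\varphi$ gives a bound with no asymptotic assumptions. The deduction follows the entropy method of \cite{BCDZ26}.

\begin{theorem}\label{thm:finite}
Let $n\ge2$, $1\le k\le n$, and $\ell,L\ge1$ be integers, and let $a\in(0,1]$. Put $t=L+1$ and
\[
k'=k+\tfrac12\log\log t+100\log^2n .
\]
Suppose that $an>k'$, that $t>(\ell/a)^{an/(an-k')}$, and that $q\ge t^{3nt}$. Then, with probability at least $1-t^{-nt}$, a random $[n,k]$ RS code over $\F_q$ has distinct evaluation points and is $(1-a,\ell,L)$-list-recoverable.
\end{theorem}

\begin{proof}
Let $\alpha$ be as in Lemma~\ref{lem:lift}. Suppose that $t$ distinct polynomials each agree with the lists $S_1,\dots,S_n$ in at least $an$ coordinates, and let $X$ be uniform on them. Since $\varphi(y)\ge1-y/2$, Theorem~\ref{thm:entropy} gives $\sum_iH(X(\alpha_i))\ge(n-k')\ln t$. Equivalently,
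\[
\sum_{i=1}^nH(X\mid X(\alpha_i))\le k'\ln t .
\]
Fix $i$. Let $N_y$ be the number of our polynomials that take the value $y$ at $\alpha_i$, and let $a_i=\Pr[X(\alpha_i)\in S_i]$. By convexity,
\[
H(X\mid X(\alpha_i))\ge\frac1t\sum_{y\in S_i}N_y\ln N_y\ge a_i\ln\frac{a_it}\ell .
\]
The average of the $a_i$ is at least $a$, and $at>\ell$. A second use of convexity gives $an\ln(at/\ell)\le k'\ln t$. This rearranges to $t\le(\ell/a)^{an/(an-k')}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=R+\eps$, $k=\lfloor Rn\rfloor$, and $t=L+1>\ell^{\theta+\delta}$. All error terms below are uniform in $\ell$.

Suppose first that $\ell\le2^{n^2}$. Then $k'=Rn+o(n)$ in Theorem~\ref{thm:finite}, so $an/(an-k')$ tends to $a/\eps\le\theta$. For large $n_0$ and $\ell_0$ we get $(\ell/a)^{an/(an-k')}\le\ell^{\theta+\delta}<t$, and Theorem~\ref{thm:finite} applies.

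Now suppose that $2^{n^2}<\ell\le2^{2^{\lambda n}}$, and let $\alpha$ be as in Lemma~\ref{lem:lift}. Assume that $t$ distinct polynomials each agree with the lists in at least $m=\lceil an\rceil$ coordinates. By the pigeonhole principle, some $t'\ge t/2^n$ of them agree with the lists on a common set $J$ of $m$ coordinates. Apply Theorem~\ref{thm:entropy} to the uniform distribution on their lifts, using the $m$ variables $z_i$ with $i\in J$ and the ring $\cR=\F_q[z_i:i\notin J]$. Each of the $m$ entropies is at most $\ln\ell$. With $r=m-k+1$, we obtain
\[
m\ln\ell\ \ge\ \Big(r\,\varphi\Big(\frac{\log\log t'}r\Big)-100\log^2n\Big)\ln t' .
\]
Here $r=\eps n+O(1)$ and $\log\log t'\le\lambda n+O(1)$. Since $\varphi$ is continuous and decreasing, it follows that $t'\le\ell^{\theta+o(1)}$. Also $2^n\le\ell^{1/n}$, so $t\le\ell^{\theta+o(1)}$. For large $n$ this contradicts $t>\ell^{\theta+\delta}$.
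\end{proof}

\begin{remark}\label{rem:rlc}\normalfont
The list-size bounds of Theorems~\ref{thm:upper} and~\ref{thm:finite} also hold for the code with a uniformly random generator matrix. The proof of Lemma~\ref{lem:lift} lifts distinct messages to distinct messages for a generator matrix of indeterminates. We may take its entries to be $z_i^h+\zeta y_{i,h}$, for new indeterminates $\zeta$ and $y_{i,h}$, since these entries are algebraically independent. View a uniform message from a list as a polynomial in $x$, and expand it as $\sum_\mu g_\mu\zeta^\mu$. The coefficient of $\zeta^\mu$ in its $i$-th symbol is $g_\mu(z_i)$ plus a function of $g_{\mu-1}$. So this symbol has entropy at least $\sum_\mu H(g_\mu(z_i)\mid g_{<\mu})$. Applying Theorem~\ref{thm:entropy} to each conditional law of $g_\mu$ and summing gives the same inequality as before.
\end{remark}

\section{The Matching Lower Bound}\label{sec:lower}

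In this section the evaluation points are arbitrary. The next lemma carries out the two constructions from the overview. The value $w_i=\infty$ stands for a common root, and $1/\infty=0$.

\begin{lemma}\label{lem:gadget}
Let $\alpha_1,\dots,\alpha_m\in\F_q$, let $w,D\ge1$ be integers, and let $w_1,\dots,w_m\in\{1,\dots,w\}\cup\{\infty\}$. Suppose that at most $k-D$ of the $w_i$ are infinite, and let $d$ be the product of the finite ones. Then there is a set $T\subseteq\F_q[x]$ of polynomials of degree less than $k$ such that
\[
1\le\log|T|\le O_{w,D}(d\log(2d))\qquad\text{and}\qquad |T(\alpha_i)|\le|T|^{1/w_i+5/D}\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Consider the $d$ monomials $\prod_i\alpha_i^{\mu_i}$, where $i$ runs over the indices with $w_i<\infty$ and $0\le\mu_i<w_i$. Let $B_j\subseteq\F_q$ be the set of their combinations with integer coefficients between $0$ and $w^j$. Then $\{0,1\}\subseteq B_j$ and $\log|B_j|\le d(1+j\log w)$. This bound is linear in $j$, so $\log|B_j|$ cannot grow by a factor $1+1/D$ for more than $O_{w,D}(\log(2d))$ consecutive steps from $j=0$. Hence some $j=O_{w,D}(\log(2d))$ satisfies
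\[
\log|B_{j+1}|\le(1+1/D)\log|B_j| .
\]
Let $Z(x)=\prod_{i:\,w_i=\infty}(x-\alpha_i)$, and define
\[
T=\Big\{Z(x)\sum_{h=0}^{D-1}b_hx^h\ :\ b_0,\dots,b_{D-1}\in B_j\Big\}.
\]
Then $|T|=|B_j|^D$, which gives the bounds on $|T|$. If $w_i=\infty$, then $T(\alpha_i)=\{0\}$.

Let $w_i<\infty$. The sum $\sum_hb_h\alpha_i^h$ is a combination of monomials as above, except that the exponent of $\alpha_i$ now ranges from $0$ to $w_i+D-2$. Each monomial receives at most $w_i$ contributions, so its coefficient is at most $w^{j+1}$. Cut the range of this exponent into at most $D/w_i+2$ intervals of length at most $w_i$. Each interval contributes an element of $B_{j+1}$ times a fixed power of $\alpha_i$. Therefore
\[
|T(\alpha_i)|\le|B_{j+1}|^{D/w_i+2}\le|T|^{(1/w_i+2/D)(1+1/D)}\le|T|^{1/w_i+5/D}.\qedhere
\]
\end{proof}

We combine such sets by adding dilates, as in \cite{HS26}.

\begin{lemma}\label{lem:sum}
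Let $T,T'\subseteq\F_q[x]$ with $q>(|T||T'|)^2$. There is $c\in\F_q$ such that $T''=T+cT'$ has size $|T||T'|$. Moreover, $|T''(\alpha)|\le|T(\alpha)||T'(\alpha)|$ for every $\alpha\in\F_q$.
\end{lemma}

\begin{proof}
Two distinct pairs in $T\times T'$ give the same sum for at most one value of $c$. The second claim holds for every $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=R+\eps$, $m=\lceil an\rceil$, and $k=\lfloor Rn\rfloor$. Fix a positive $\theta'$ with $\theta-\delta<\theta'<\theta$.

We first choose the proportions of the side lengths. Write $\lambda/\eps=(1-\nu)\log w+\nu\log(w+1)$, with $w$ a positive integer and $0\le\nu<1$. Consider the distribution that gives the values $\infty$, $w$, and $w+1$ the weights $R/a$, $(1-\nu)\eps/a$, and $\nu\eps/a$. The mean of the reciprocal is $\eps\varphi(\lambda/\eps)/a=1/\theta$. Decrease each nonzero weight slightly to a rational number, and give the freed weight to the value $1$. This yields a list $v_0,\dots,v_{b-1}\in\{1,w,w+1,\infty\}$ and an integer $D$ such that
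\begin{equation}\label{eq:mix}
\frac ab\,|\{\beta:v_\beta=\infty\}|<R,\qquad \frac1b\sum_\beta\frac1{v_\beta}+\frac5D\le\frac1{\theta'} .
\end{equation}
Moreover, $\lambda':=\frac ab\sum_{v_\beta<\infty}\log v_\beta$ is less than $\lambda$ if $\lambda>0$. If $\lambda=0$, all finite $v_\beta$ equal $1$. These choices depend only on $R,\eps,\lambda,\delta$.

Split the first $m$ coordinates into $b$ blocks, numbered $0,\dots,b-1$, each of size at most $\lceil m/b\rceil$. For each shift $\gamma\in\{0,\dots,b-1\}$, give the coordinates of block $\beta$ the value $w_i=v_{(\beta+\gamma)\bmod b}$. For large $n$, \eqref{eq:mix} shows that at most $k-D$ of these values are infinite. So Lemma~\ref{lem:gadget} gives a set $T_\gamma$. If $\lambda>0$, then $d=O(2^{\lambda'n})$, and hence $\log|T_\gamma|=o(2^{\lambda n})$. If $\lambda=0$, then $d=1$ and $\log|T_\gamma|=O(1)$. In both cases, for large $n_0$ and $\ell_0$,
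\begin{equation}\label{eq:small}
\sum_\gamma\log|T_\gamma|<(\theta'-\theta+\delta)\log\ell .
\end{equation}

For each $\gamma$, take $\big\lfloor\frac{\theta'\log\ell}{b\log|T_\gamma|}\big\rfloor$ copies of $T_\gamma$. The product of the sizes of all these copies is at most $\ell^{\theta'}<\sqrt q$. So we can combine them into one set $T$ by repeated use of Lemma~\ref{lem:sum}. By \eqref{eq:small},
\[
\log|T|\ge\theta'\log\ell-\sum_\gamma\log|T_\gamma|>(\theta-\delta)\log\ell .
\]
As $\gamma$ varies, each coordinate $i\le m$ receives each of $v_0,\dots,v_{b-1}$ once. By \eqref{eq:mix},
\[
\log|T(\alpha_i)|\le\frac{\theta'\log\ell}b\sum_\beta\Big(\frac1{v_\beta}+\frac5D\Big)\le\log\ell .
\]
Choose lists of size $\ell$ with $S_i\supseteq T(\alpha_i)$ for $i\le m$. Then more than $\ell^{\theta-\delta}$ codewords agree with these lists in at least $(R+\eps)n$ coordinates.
\end{proof}

\section{Future Directions and Open Questions}

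\paragraph{How large must the field be?}
Theorem~\ref{thm:upper} uses a field of size exponential in $nL\log L$, while Theorem~\ref{thm:lower} needs only a field of size polynomial in $\ell$. The large field enters only through the union bound in Lemma~\ref{lem:lift}. We do not know whether the exponent $\theta$ can be attained over fields of size polynomial in $n$ and $\ell$.

\paragraph{Do random linear codes do better?}
For fixed list sizes, random RS codes and random linear codes have the same thresholds \cite{LMS25}. Our upper bound holds for both families by Remark~\ref{rem:rlc}. For $\lambda>0$, however, our lower bound uses the fact that all entries of a coordinate functional are powers of one element. Do random linear codes have a strictly smaller exponent when $\ell$ is doubly exponential?

\paragraph{What happens in small dimension?}
The construction of Section~\ref{sec:lower} spends $D$ units of degree, and it is tight only as $D\to\infty$. For fixed $k$, Theorem~\ref{thm:sets} still holds, but we do not know the function that should replace $\varphi$.

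\end{document}
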